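# A Pigeonhole Proof of the Eluder Bound for the Greedy F-Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The F-design of Agarwal, Qian, Rakhlin and Zhang extends G-optimal design to non-linear function classes. Their main theorem shows that a greedy algorithm attains F-condition number $\mathcal{O}(d\log(1/\epsilon_0)(\log d+\log\log(1/\epsilon_0)))$, where $\epsilon_0$ is the regularization and $d$ is the eluder dimension at scale $\sqrt{\epsilon_0}$. We prove this theorem from the definitions with one application of the pigeonhole principle. The proof also gives a stronger result: after any number $T\ge d\log_2(1/\epsilon_0)$ of rounds, the same algorithm has F-condition number at most $4T$. A separate example shows that no design can improve on the order $d\log(1/\epsilon_0)$ in general.

## 1. Introduction

A good experimental design is a distribution on inputs under which a small average error forces a small error at every input. For linear functions, the best possible conversion factor is the dimension (Kiefer & Wolfowitz, 1960). Agarwal et al. (2024) define the corresponding factor for an arbitrary function class and call it the *F-condition number*. They use it to obtain guarantees for confidence bands, contextual bandits, reinforcement learning and active learning.

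Their central result on the design itself is their Theorem 4.2. It states that greedily adding the least well covered input yields a sparse design whose F-condition number is at most the eluder dimension, up to logarithmic factors. The original proof bounds the *sum* of the greedy scores over all rounds, which requires an auxiliary dimension and a bucketing procedure. The related bounds that we know of also estimate such sums; we review them in Appendix A.

The sum is not needed. If the final design is poor, then the greedy score was larger than $4$ in *every* round. A ratio larger than $4$ has a power of $4$ between its denominator and its numerator, and the rounds that share this power already form an eluder sequence. This observation leads to the following results.

- We give a **short proof** of Theorem 4.2 of Agarwal et al. (2024), for the same algorithm and under the same assumptions. The complete argument is in Appendix B.1 and uses no lemmas or outside results.
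- The proof gives a **sharper bound**. It removes the factor $\log d+\log\log(1/\epsilon_0)$ from both the F-condition number and the number of rounds (Table 1).
- We give a **matching lower bound** for all designs. This part is independent of the proof of the theorem.

| | Agarwal et al. (2024) | This paper |
|---|---|---|
| Shared ingredients | Monotonicity of scores, dyadic scales | Monotonicity of scores, dyadic scales |
| Further ingredients | Modified greedy objective, smoothed eluder dimension, bucketing procedure, harmonic sum, implicit inequality for $T$ | Pigeonhole principle |
| Rounds and F-condition number | $\mathcal{O}(dL\log(dL))$ | $\mathcal{O}(dL)$ |

*Table 1.* The two analyses of Algorithm 1, with $L=\log(1/\epsilon_0)$.

## 2. Preliminaries

Let $\mathcal{F}$ be a class of functions from a design space $\mathcal{X}$ to $[-1,1]$, and let $\mathcal{DF}=\{f-f':f,f'\in\mathcal{F}\}$. Every $h\in\mathcal{DF}$ satisfies $h^2\le4$. A *design* is a probability distribution on $\mathcal{X}$.

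**F-condition number.** For $\epsilon_0>0$, the F-condition number of a design $\rho$ and its optimal value are (Agarwal et al., 2024)

$$\mathcal{V}(\mathcal{F},\rho;\epsilon_0)=\sup_{x\in\mathcal{X},\,h\in\mathcal{DF}}\frac{h^2(x)}{\epsilon_0+\mathbb{E}_{x'\sim\rho}h^2(x')},\qquad \mathcal{V}^*(\mathcal{F};\epsilon_0)=\inf_\rho\mathcal{V}(\mathcal{F},\rho;\epsilon_0).$$

**Eluder dimension.** This quantity measures how many times in a row a difference can be large at a new point while being small on the earlier ones.

**Definition 2.1** (Eluder dimension (Russo & Van Roy, 2013)). A sequence $(x_1,h_1),\dots,(x_n,h_n)$ in $\mathcal{X}\times\mathcal{DF}$ is an *$\epsilon$-eluder sequence* if

$$\sum_{s<t}h_t^2(x_s)\le\epsilon^2<h_t^2(x_t)\qquad\text{for all }t\le n.$$

The eluder dimension $\mathrm{dimE}(\mathcal{F};\gamma)$ is the largest length of an $\epsilon$-eluder sequence over all $\epsilon\ge\gamma$.

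**Notation.** We write $[n]=\{1,\dots,n\}$, use $\mathbb{1}(x)$ for the point mass at $x$, and use $\log$ for the natural logarithm. Throughout, $d=\mathrm{dimE}(\mathcal{F};\sqrt{\epsilon_0})$. We assume $1\le d<\infty$, as is implicit in the original theorem, whose horizon involves $\log d$.

## 3. Guarantees for the Greedy F-design

We state the bound for the greedy algorithm in Section 3.1 and show that its order is optimal in Section 3.2.

### 3.1. Upper Bound by the Eluder Dimension

We analyze the algorithm of Agarwal et al. (2024) without any change.

> **Algorithm 1** Greedy F-design (Agarwal et al., 2024)
>
> **Require:** $\mathcal{X}$, $\mathcal{F}$, number of rounds $T$, regularization $\epsilon_0>0$.
>
> **for** $t=1,\dots,T$, choose $x_t\in\mathcal{X}$ to maximize the score
> $$w_t(x)=\sup_{h\in\mathcal{DF}}\frac{h^2(x)}{T\epsilon_0+\sum_{s<t}h^2(x_s)}.\tag{1}$$
>
> **return** $\rho_T=\frac1T\sum_{t=1}^T\mathbb{1}(x_t)$.

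**Theorem 3.1.** *Let $\mathcal{F}$ be any class of functions from $\mathcal{X}$ to $[-1,1]$, let $\epsilon_0\in(0,1/4)$, and let $d=\mathrm{dimE}(\mathcal{F};\sqrt{\epsilon_0})$. For every integer $T\ge d\log_2(1/\epsilon_0)$, the output of Algorithm 1 satisfies*

$$\mathcal{V}(\mathcal{F},\rho_T;\epsilon_0)\le4T.$$

*In particular, $\mathcal{V}^*(\mathcal{F};\epsilon_0)\le4\lceil d\log_2(1/\epsilon_0)\rceil$.*

The proof (Appendix B.1) assumes that the bound fails and labels each round by its denominator in (1), rounded up to a power of $4$. There are fewer than $\log_2(1/\epsilon_0)$ labels, and each is used at most $d$ times, which is not enough for $T$ rounds.

The bound on $\mathcal{V}^*$ sharpens Lemma 3.3 of Agarwal et al. (2024). Since Theorem 3.1 applies to every sufficiently large horizon, it also gives their Theorem 4.2 with its original choice of $T$.

**Corollary 3.2** (Theorem 4.2 of Agarwal et al. (2024)). *In the setting of Theorem 3.1, fix a constant $C\ge5$ and let $T=\lceil Cd\log(1/\epsilon_0)(\log d+\log\log(1/\epsilon_0))\rceil$. Then*

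$$\mathcal{V}(\mathcal{F},\rho_T;\epsilon_0)=\mathcal{O}\big(d\log(1/\epsilon_0)\cdot(\log d+\log\log(1/\epsilon_0))\big).$$

**Remark 3.3** (Approximate maximization). Suppose that the algorithm only ensures $w_t(x_t)\ge\alpha^{-1}\sup_xw_t(x)$ for some $\alpha\ge1$. Then $\mathcal{V}(\mathcal{F},\rho_T;\epsilon_0)\le4\alpha T$, because a violation again forces $w_t(x_t)>4$ in every round and the rest of the proof is unchanged. This also covers infinite design spaces on which the maximum is not attained.

### 3.2. A Matching Lower Bound

For linear classes, $\mathcal{V}^*$ stays bounded as $\epsilon_0\to0$. One might therefore suspect that the remaining logarithm comes from counting each scale separately. The next result shows that it is necessary for general classes.

**Proposition 3.4.** *Let $k,m\ge2$ be integers with $k\le2^m$ and $m\le2^k$. There exist a finite class $\mathcal{F}$ of $[0,1]$-valued functions on a finite design space and $\epsilon_0\in(0,1/4)$ such that $k\le d\le4k$, $\;2m\le\log_2(1/\epsilon_0)\le10m$, and*

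$$\mathcal{V}^*(\mathcal{F};\epsilon_0)\ge\frac{km}{4}\ge\frac{d\log_2(1/\epsilon_0)}{160}.$$

Thus Theorem 3.1 is optimal up to a constant factor for $d$ ranging from order $\log\log(1/\epsilon_0)$ to a fixed power of $1/\epsilon_0$. The construction is in Appendix B.2.

## 4. Discussion

We end with two limits on the scope of the argument.

**Sums of scores.** The proof is short because a greedy design is good as soon as one of its selected scores is small. Regret analyses need the sum of the scores along a sequence that need not be greedy, and our argument does not replace the bucketing method there.

**Comparison with the optimal design.** Proposition 3.4 concerns the worst class with given $d$ and $\epsilon_0$. For a particular class, $\mathcal{V}^*$ can be exponentially smaller than $d$, and the greedy algorithm can fail to approach it (Agarwal et al., 2024, Lemma 3.4 and Theorem E.4). Our result leaves that gap as it is.

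## A. Related Works

**Greedy non-linear designs.** The criterion, the algorithm and the statement of Corollary 3.2 are due to Agarwal et al. (2024). Gentile et al. (2022) earlier used a closely related greedy rule for active learning. The proof in Appendix E.2 of Agarwal et al. (2024) first adds the current point to the denominator of (1). It compares the last modified score with the average, and bounds the sum through a smoothed eluder dimension, using dyadic scales, a bucketing procedure within each scale and a harmonic sum. It then undoes the modification and solves $T\gtrsim d\log(1/\epsilon_0)\log T$. We take the monotonicity of the scores and the dyadic scales from that proof and use none of its other steps.

**Sums of scores and the eluder dimension.** Splitting a sequence into many eluder subsequences goes back to Russo & Van Roy (2013). Wang et al. (2020, Lemma 1) and Kong et al. (2021) combine this with dyadic scales to bound sums of sensitivities, at the cost of two logarithmic factors. Qin & Zhang (2026, Lemma 14) bound a weighted sum of this type by peeling.

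The closest precedent for our counting step is in Pedramfar & Ravanbakhsh (2026, Lemma 7). As one case in bounding a sum of scores, they note that the rounds of a dyadic level with a small denominator form an eluder sequence. They then split the other rounds into further subsequences. We do not claim that observation as new. Our point is that it is the only case needed for the greedy design.

**Counting large scores.** For linear classes, counting the rounds with a large score instead of summing the scores is known as the elliptical potential count (Lattimore & Szepesvári, 2020, Exercise 19.3; Gales et al., 2022). Our proof can be viewed as a non-linear counterpart in which the pigeonhole principle replaces the determinant.

**Designs from one eluder sequence.** The uniform distribution on a longest eluder sequence is used by Wagenmaker & Foster (2023, Lemma D.3) and discussed by Agarwal et al. (2024, Section 2). Its analysis is short, but it controls errors at a single scale. It does not give Corollary 3.2, which needs control at all scales above $\sqrt{\epsilon_0}$.

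## B. Proofs from Section 3

### B.1. Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** Suppose that $\mathcal{V}(\mathcal{F},\rho_T;\epsilon_0)>4T$. Then some $x\in\mathcal{X}$ and $h\in\mathcal{DF}$ satisfy

$$h^2(x)>4\Big(T\epsilon_0+\sum_{s\le T}h^2(x_s)\Big).$$

Dropping terms from the sum shows that $w_t(x)>4$ for every $t\in[T]$. The greedy choice then gives $w_t(x_t)>4$, so there is $h_t\in\mathcal{DF}$ with

$$h_t^2(x_t)>4a_t,\qquad\text{where }a_t=T\epsilon_0+\sum_{s<t}h_t^2(x_s).$$

Let $u_t$ be the integer power of $4$ that lies in $[a_t,4a_t)$. Then

$$T\epsilon_0+\sum_{s<t}h_t^2(x_s)\;\le\;u_t\;<\;h_t^2(x_t)\;\le\;4.\tag{2}$$

By (2), each $u_t$ is a power of $4$ in $[\epsilon_0,1]$. Since $\epsilon_0<1/4$, the number of such powers is at most $1+\log_4(1/\epsilon_0)<\log_2(1/\epsilon_0)$. As $T\ge d\log_2(1/\epsilon_0)$, more than $d$ rounds share the same value $u$.

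Keep only the pairs $(x_t,h_t)$ from these rounds, in their original order. This can only decrease the sums in (2), so these pairs form a $\sqrt{u}$-eluder sequence of length greater than $d$. Since $\sqrt u\ge\sqrt{\epsilon_0}$, this contradicts the definition of $d$. □

**Proof of Corollary 3.2.** We have $\log d+\log\log(1/\epsilon_0)>\log\log4>0.3$. Hence $T\ge1.5\,d\log(1/\epsilon_0)\ge d\log_2(1/\epsilon_0)$. Theorem 3.1 gives the bound $4T$, which has the stated order. □

### B.2. Proof of the Lower Bound

**Proof of Proposition 3.4.** Let $\mathcal{X}=[m]\times[k]$, viewed as $m$ rows of $k$ points. Set

$$N=km,\qquad\sigma_i=\frac{2^{-i}}{3N}\quad(i\in[m]),\qquad\epsilon_0=\frac{\sigma_m^2}{N}.$$

Then $\log_2(1/\epsilon_0)=2m+\log_29+3\log_2N$. This lies in $[2m,10m]$, because $\log_29\le2m$ and $\log_2N\le2m$.

For each point $z$ in row $i$, define

$$g_z(x)=\begin{cases}\sigma_i&\text{if }x=z,\\ \sigma_i/\sqrt k&\text{if }x\ne z\text{ is in row }i,\\ \sigma_i/\sqrt N&\text{if }x\text{ is outside row }i.\end{cases}$$

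Assign distinct constants $c_z\in\{0,\frac1N,\dots,\frac{N-1}N\}$ to the $N$ points, and let

$$\mathcal{F}=\{c_z:z\in\mathcal{X}\}\cup\{c_z+g_z:z\in\mathcal{X}\}.$$

Since $0<g_z\le1/(6N)$, these functions take values in $[0,1]$. Each $g_z$ belongs to $\mathcal{DF}$.

*Every design has F-condition number at least $N/4$.* For each $x\in\mathcal{X}$,

$$\sum_{z\in\mathcal{X}}\frac{g_z^2(x)}{g_z^2(z)}=1+\frac{k-1}{k}+\frac{N-k}{N}\le3.$$

Taking expectations under any design $\rho$, we find $z$ with $\mathbb{E}_{x\sim\rho}g_z^2(x)\le3g_z^2(z)/N$. We also have $\epsilon_0\le g_z^2(z)/N$. The pair $(z,g_z)$ therefore gives $\mathcal{V}(\mathcal{F},\rho;\epsilon_0)\ge N/4$.

*The eluder dimension is at least $k$.* The pairs $(z,g_z)$ with $z$ in the first row, taken in any order, form an $\epsilon$-eluder sequence for $\epsilon^2=(k-1)\sigma_1^2/k\ge\epsilon_0$.

*The eluder dimension is at most $4k$.* Fix an $\epsilon$-eluder sequence $(x_t,h_t)_{t\le n}$ and a position $t\ge3$. Then

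$$h_t^2(x_1)+h_t^2(x_2)\le\epsilon^2<h_t^2(x_t).\tag{3}$$

Suppose that $h_t$ is a difference of two members of $\mathcal{F}$ with different indices $z\ne z'$, and put $c=|c_z-c_{z'}|\ge1/N$. Then $5c/6\le|h_t|\le7c/6$ everywhere. This contradicts (3), since $2\cdot5^2>7^2$. As (3) also excludes $h_t=0$, we have $h_t=\pm g_z$ for some $z$.

Assign position $t$ to the row $i$ containing $z$. By (3),

$$\sigma_i^2/N\le\epsilon^2<g_z^2(x_t)\le\sigma_i^2.$$

It follows that $x_t$ lies in row $i$ and that $\sigma_i^2\in(\epsilon^2,N\epsilon^2]$. Consecutive values of $\sigma_i^2$ differ by a factor of $4$, and $N\le k2^k\le4^k$. Hence at most $k$ rows are assigned any position.

Suppose that row $i$ is assigned $n_i\ge1$ positions. The last of them is preceded by at least $n_i-1$ terms whose points lie in row $i$, so the eluder condition there gives $(n_i-1)\sigma_i^2/k\le\epsilon^2$. Summing over these rows and adding the first two positions,

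$$n\le2+k+k\sum_{i:\,\sigma_i>\epsilon}\frac{\epsilon^2}{\sigma_i^2}\le2+k+\frac{4k}{3}\le4k.$$

Finally, $d\le4k$ and $\log_2(1/\epsilon_0)\le10m$ give $\mathcal{V}^*(\mathcal{F};\epsilon_0)\ge km/4\ge d\log_2(1/\epsilon_0)/160$. □
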